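# A Short Optimality Proof for Intensity Twisting in Event Timing Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof that the intensity twist of Giesecke & Shkolnik (2011) yields an asymptotically optimal importance sampling estimator of the tail of an event count. The proof rests on the inequalities of Lyapunov and Hölder and uses no large deviations theorem. It assumes the two cumulant conditions of the original theorem, and that the saddle point equation has a largest root, as it does when the root is unique. The last condition is missing from the original statement, although it follows from a property used in the original proof. A counterexample shows that the statement is false without it.

## 1 Introduction

This paper simplifies the analysis of an importance sampling (IS) scheme for point process models of defaults, insurance claims and component failures. The quantity to be estimated is the probability that at least a fraction $\mu$ of $n$ events occur by a horizon $T$. Giesecke & Shkolnik (2011), henceforth GS, estimate it by adding a constant $\beta n$ to the intensity of the event count. Their main result, Theorem 5.2, states that under two conditions on cumulant generating functions (CGFs), the estimator is asymptotically optimal when $\beta$ solves a saddle point equation.

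The proof in GS has two parts. The second moment of the estimator is bounded above using an exponential concentration lemma, a truncation and Minkowski's inequality. The probability is bounded below using the Gärtner-Ellis theorem and an analysis of the exposed points of a Fenchel-Legendre transform.

We replace each part by one elementary inequality. The upper bound follows because power means increase with their order. The lower bound follows from Hölder's inequality applied on the rare event. Both arguments take a few lines and are given in full. As in GS, the intensities may have arbitrary dynamics.

One correction is unavoidable, because Theorem 5.2 of GS is false as printed. We exhibit a model that meets all of its hypotheses and whose estimator is not asymptotically optimal. The failure requires a continuum of roots of the saddle point equation. We prove the theorem whenever the equation has a largest root. This includes the case of a unique saddle point, and every case in which the exposed point property invoked by GS holds.

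Section 2 describes the estimator. Section 3 states the optimality theorem and the estimates behind it. Section 4 examines the condition on the roots and presents the counterexample. Section 5 concludes, and the Appendix collects the proofs.

### 1.1 Related literature

The estimator, the cumulant conditions and the reduction of the second moment to an exponential moment are due to GS. Their proof is the only earlier one we know of. Spiliopoulos (2014) discusses the scheme in a survey of default clustering. Optimal schemes for more structured models are developed by Bassamboo & Jain (2006) in the doubly-stochastic case, and by Giesecke & Shkolnik (2010) and Djehiche, Hult & Nyquist (2016) for Markov chains. Sadowsky & Bucklew (1990) and Guyader & Touchette (2020) derive general efficiency criteria from large deviations theory.

The lower bound we need is known. Plachky & Steinebach (1975) obtain it for a strictly convex limiting CGF. Comman (2018) replaces strict convexity by a condition on slopes which, in our setting, amounts to the existence of a largest root. Lemma 3.5 below is a special case of his Theorem 1, but we prove it directly. The device used, Hölder's inequality with exponent tending to one, appears in Janson & Warnke (2016, Section 2.2), who refine a Cauchy-Schwarz argument of Janson (1990). The contributions here are the resulting short proof of optimality and the correction of its hypotheses.

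## 2 Event timing and intensity twisting

For each $n$, let $\tau^1,\dots,\tau^n$ be almost surely distinct, positive stopping times on a filtered probability space satisfying the usual conditions. The indicator $N^i_t=\mathbb 1(\tau^i\le t)$ has an intensity $p^i$. This is an integrable, progressively measurable process, positive before $\tau^i$ and zero from then on, for which $N^i-\int_0^\cdot p^i(s)\,ds$ is a martingale. The intensities may depend on $n$, as they do in the examples of GS.

The count $C=\sum_i N^i$ has intensity $p_n=\sum_i p^i$ and arrival times $S_1<S_2<\cdots$. As the formulas of GS require, $p_n$ has left limits and $p_n(S_k-)>0$. Fix $T>0$ and $\mu\in(0,1)$, and write $m=\lceil\mu n\rceil$ and $S=S_m$. The rare event and its probability are

$$\xi_n=\{C_T\ge\mu n\}=\{S\le T\},\qquad y_n=\mathbb P(\xi_n).$$

For $\beta\ge0$, the twist raises the intensity of $C$ to $p_n+\beta n$ until time $S$. The associated likelihood ratio is

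$$Z_n(\beta)=\exp\big(\beta nS+K_n(\beta)\big),\qquad K_n(\beta)=-\sum_{k=1}^m\log\Big(1+\frac{\beta n}{p_n(S_k-)}\Big).\tag{1}$$

Its reciprocal is the terminal value of a nonnegative local martingale started at 1 (Brémaud 1981, Theorem VI.T2). Hence

$$\mathbb E\big(1/Z_n(\beta)\big)\le1.\tag{2}$$

When equality holds, $d\mathbb Q_\beta=Z_n(\beta)^{-1}d\mathbb P$ defines the importance measure, whose expectation we denote by $\mathbb E_\beta$. Equality holds if $e^{-K_n(\beta)}$ is integrable, since this variable dominates the local martingale. Any statement about $\mathbb Q_\beta$, here or in GS, presupposes equality.

The IS estimator $Y_n=Z_n(\beta)\mathbb 1(\xi_n)$ has $\mathbb Q_\beta$-mean $y_n$. It is *asymptotically optimal* if

$$\liminf_{n\to\infty}\frac{\log\mathbb E_\beta(Y_n^2)}{\log y_n}=2.\tag{3}$$

## 3 Asymptotic optimality

The first two assumptions are the hypotheses of Theorem 5.2 in GS. Let $\Lambda_n(\theta)=\log\mathbb E(e^{-\theta nS})$.

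**Assumption 3.1.** *For every real $\theta$, $n^{-1}\Lambda_n(\theta)$ has a limit $\Lambda(\theta)$ in the extended reals. The function $\Lambda$ is finite near $0$, and continuously differentiable near some root $\theta^*>0$ of the saddle point equation*

$$\Lambda'(\theta)=-T.\tag{4}$$

In particular, $S$ is almost surely finite for large $n$. From now on we take $\beta=\theta^*$, abbreviate $K_n=K_n(\beta)$, and set $\Psi_n(\rho)=\log\mathbb E_\beta(e^{-\rho K_n/n})$.

**Assumption 3.2.** *For some sequence with $c_n/n\to\infty$, the function $\Psi(\rho)=\limsup_n c_n^{-1}\Psi_n(\rho c_n)$ is finite near $0$ and differentiable at $0$.*

A root of (4) means a point at which $\Lambda$ is differentiable with slope $-T$. The third assumption holds trivially if $\theta^*$ is the only root.

**Assumption 3.3.** *Equation (4) has a largest root.*

The decay rate of $y_n$ will be the minimum of

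$$f(\theta)=\theta T+\Lambda(\theta).$$

This function is a limit of convex functions, so it is convex. Every root of (4) is a stationary point of $f$ and therefore a global minimizer. Also $f(0)=0$ and $f(\theta)\le\theta T$ for $\theta\ge0$, so $f$ is finite on $[0,\infty)$.

Jensen's inequality and the fact that $S\le T$ on $\xi_n$ give

$$y_n^2\le\mathbb E_\beta(Y_n^2)\le e^{2\beta nT}\,\mathbb E_\beta(e^{2K_n}).\tag{5}$$

It suffices to show that the two ends of (5) decay at the same, nonzero, exponential rate. At the right end, Assumption 3.2 forces all power means of $e^{K_n/n}$ with order proportional to $n$ to share one limit. The mean of order $n$ is known from (1).

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, $n^{-1}\log\mathbb E_\beta(e^{rK_n})\to r\Lambda(\beta)$ for every $r>0$.*

At the left end, the moment $\mathbb E(e^{\theta n(T-S)})$ can grow with $\theta$ only through the contribution of $\xi_n$. It does grow beyond the largest root, and Hölder's inequality converts that growth into a bound on $y_n$.

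**Lemma 3.5.** *Under Assumptions 3.1 and 3.3, $\liminf_n n^{-1}\log y_n\ge f(\beta)$.*

Criterion (3) is a ratio, so the common rate must not vanish. This is immediate for a unique root: if $f(\beta)=0$, then $f$ vanishes on $[0,\beta]$ and (4) has other roots. The next lemma is needed only when the root is not unique.

**Lemma 3.6.** *Under Assumptions 3.1 and 3.2, $f(\beta)<0$.*

**Theorem 3.7.** *Suppose Assumptions 3.1–3.3 hold and $\beta=\theta^*$. Then*

$$\lim_{n\to\infty}\frac1n\log\mathbb E_\beta(Y_n^2)=2\lim_{n\to\infty}\frac1n\log y_n=2\big(\theta^*T+\Lambda(\theta^*)\big)<0.$$

*In particular, the IS estimator $Y_n=Z_n(\theta^*)\mathbb 1(\xi_n)$ is asymptotically optimal.*

**Remark 3.8.** *The twist $\theta^*$ need not itself be the largest root, and $\Lambda$ need not be strictly convex near it. The second moment bound $\limsup_n n^{-1}\log\mathbb E_\beta(Y_n^2)\le2f(\beta)$ follows from (5) and Lemma 3.4 without Assumption 3.3.*

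## 4 The saddle point equation

The lower bound in GS uses the transform $\Lambda^*(s)=\sup_\theta\{-\theta s-\Lambda(\theta)\}$. A point $s$ is *exposed* if some line meets the graph of $\Lambda^*$ at $s$ and lies strictly below it elsewhere. Just after their equation (45), GS infer from the continuity and monotonicity of $\Lambda'$ that all points near $T$ are exposed. This can fail when $\Lambda'$ is constant near $\theta^*$. Whenever it is true, Theorem 3.7 applies.

**Proposition 4.1.** *Suppose Assumption 3.1 holds and exposed points of $\Lambda^*$ accumulate at $T$ from the left. Then Assumption 3.3 holds.*

No other argument can remove the extra condition altogether. The reason is that $\Lambda$ depends on the model after time $T$, while the estimator for a given twist does not. By altering a Poisson model after $T$, we can make a poor twist satisfy Assumptions 3.1 and 3.2.

Take $\mu=1/2$, $T=1/10$ and $\ell=\lceil n/4\rceil$. Each event strikes a uniformly chosen surviving component, so that $p^i(s)=p_n(s)/(n-C_s)$ for $s<\tau^i$. Until all $n$ events have occurred, $p_n$ is specified as follows.

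1. Before time $T$, $p_n=n$. If $C_T\ge\ell$, it keeps this value.
2. If $C_T<\ell$, a *pause* begins at $T$. During the pause, $p_n=n/(2^j-1)$, where $j=m-C_T>n/4$. The pause ends at the next event or at time $T+1$, whichever is earlier.
3. After the pause, $p_n=n^2$ if an event ended it, and $p_n=n$ otherwise.

**Proposition 4.2.** *In this model, $y_n\to0$, the variable $e^{-K_n(1)}$ is bounded for each $n$, and Assumptions 3.1 and 3.2 hold with $\theta^*=1$. Nevertheless, for $\beta=1$,*

$$\limsup_{n\to\infty}\frac{\log\mathbb E_\beta(Y_n^2)}{\log y_n}<1.61.$$

Thus Assumption 3.3 cannot be dropped from Theorem 3.7. We do not claim that it is necessary for optimality in every individual model.

## 5 Conclusion

Under the cumulant conditions of GS, the additive intensity twist is asymptotically optimal provided the saddle point equation has a largest root. Two classical moment inequalities give the matching bounds. The condition on the roots is automatic for a unique saddle point, and optimality can fail without it.

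## A Proofs

**Proof of Lemma 3.4.** The function $\Psi_n$ is convex and vanishes at $0$, so $\Psi_n(-x)/x$ is nondecreasing in $x\ne0$. This is Lyapunov's inequality. Fix $r>0$ and a small $\rho>0$. For large $n$ we have $-\rho c_n<rn<\rho c_n$, and therefore

$$-\frac{\Psi_n(\rho c_n)}{\rho c_n}\le\frac1{rn}\log\mathbb E_\beta(e^{rK_n})\le\frac{\Psi_n(-\rho c_n)}{\rho c_n}.$$

All limit points of the middle term thus lie between $-\Psi(\rho)/\rho$ and $\Psi(-\rho)/\rho$. Letting $\rho\downarrow0$ shows that it converges to $-\Psi'(0)$, whatever the value of $r$. For $r=1$ it equals $\Lambda_n(\beta)/n$, because $\mathbb E_\beta(e^{K_n})=\mathbb E(e^{-\beta nS})$ by (1). The common limit is therefore $\Lambda(\beta)$. □

**Proof of Lemma 3.5.** Let $b$ be the largest root of (4), so that $f(b)=f(\beta)$ and $f'(b)=0$. Take $b<s<t$. Then $f(s)>f(b)$, since otherwise $f$ would be constant on $[b,s]$ and there would be larger roots.

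Put $M_n(\theta)=\mathbb E(e^{\theta n(T-S)})$, so that $n^{-1}\log M_n(\theta)\to f(\theta)$. Off $\xi_n$, the integrand decreases in $\theta$. On $\xi_n$, apply Hölder's inequality with exponent $t/s$. This gives

$$M_n(s)\le M_n(b)+M_n(t)^{s/t}\,y_n^{1-s/t}.$$

Since $f(s)>f(b)$, we have $M_n(b)\le M_n(s)/2$ for large $n$. Subtracting and taking logarithms yields

$$\liminf_{n\to\infty}\frac1n\log y_n\ge\frac{tf(s)-sf(t)}{t-s}.$$

Choose $s=b+h$ and $t=b+2h$. Both $f(s)$ and $f(t)$ equal $f(b)+o(h)$, so the right side tends to $f(b)=f(\beta)$ as $h\downarrow0$. □

**Proof of Lemma 3.6.** For $a\in(0,1)$, let $D(a)=a\log(2a)+(1-a)\log(2-2a)$. Concavity of the logarithm gives

$$\log\frac{1+x}2=\log\Big(a\,\frac{x}{2a}+(1-a)\frac1{2-2a}\Big)\ge a\log x-D(a),\qquad x>0.$$

Taking $x=1+\beta n/p_n(S_k-)$ and summing over $k\le m$, we get $-K_n(\beta/2)\ge-aK_n-mD(a)$. Hence (2), applied at $\beta/2$, implies $\mathbb E(e^{-\beta nS/2-aK_n})\le e^{mD(a)}$. By the Cauchy-Schwarz inequality,

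$$\big(\mathbb E(e^{-3\beta nS/4})\big)^2\le\mathbb E(e^{-\beta nS/2-aK_n})\,\mathbb E(e^{-\beta nS+aK_n})\le e^{mD(a)}\,\mathbb E_\beta(e^{(1+a)K_n}).$$

Lemma 3.4 now gives $2\Lambda(3\beta/4)\le\mu D(a)+(1+a)\Lambda(\beta)$. Adding $3\beta T/2$ to both sides and using $f(\beta)\le f(3\beta/4)$, we obtain

$$\tfrac12f(\beta)\le\mu D(a)+\big(a-\tfrac12\big)\Lambda(\beta).$$

Here $\Lambda(\beta)\le-\beta T<0$, because $f(\beta)\le f(0)=0$. Since $D(1/2)=D'(1/2)=0$, the right side is negative for $a$ slightly above $1/2$. □

**Proof of Theorem 3.7.** Apply $n^{-1}\log$ to (5). The right end converges to $2f(\beta)$ by Lemma 3.4 with $r=2$. The left end has limit inferior at least $2f(\beta)$ by Lemma 3.5. Hence all three terms converge to $2f(\beta)$. This number is negative by Lemma 3.6, and (3) follows. □

**Proof of Proposition 4.1.** Suppose (4) has no largest root, and let $b$ be the supremum of the minimizers of $f$. Note that

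$$\Lambda^*(T-x)=\sup_\theta\{\theta x-f(\theta)\}.$$

If $b=\infty$, then $f$ is constant on $[\beta,\infty)$. So $\Lambda^*$ is infinite to the left of $T$ and has no exposed points there.

If $b<\infty$, then $b$ is a minimizer by continuity. It is not a root, for it would be the largest one. Hence $b>\beta$, and $f$ has left derivative $0$ and right derivative $d>0$ at $b$. For $0\le x\le d$, the supremum above is attained at $b$. Thus $\Lambda^*$ is affine on $[T-d,T]$, and no point of $(T-d,T)$ is exposed. Both cases contradict the hypothesis. □

**Proof of Proposition 4.2.** We use two standard facts. First, let $V_\lambda$ be a Poisson variable with mean $\lambda n$, and let $I(x,\lambda)=\lambda-x+x\log(x/\lambda)$ for $x,\lambda>0$. By Cramér's theorem (Dembo & Zeitouni 1998, Theorem 2.2.3),

$$\begin{aligned}n^{-1}\log\mathbb P(V_\lambda\ge\lceil xn\rceil)&\to-I(x,\lambda)\,\mathbb 1(\lambda<x),\\ n^{-1}\log\mathbb P(V_\lambda<\lceil xn\rceil)&\to-I(x,\lambda)\,\mathbb 1(\lambda>x).\end{aligned}\tag{6}$$

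Both limits are continuous in $\lambda$. Second, let $\Gamma$ be the $m$th arrival time of a Poisson process of rate $n$. For $\theta>-1$, the density $(1+\theta)^me^{-\theta n\Gamma}$ changes the rate of the first $m$ inter-arrival times to $(1+\theta)n$.

*Assumption 3.2.* An event at intensity $n$ contributes $\log2$ to $-K_n(1)$. An event that ends the pause contributes $j\log2$, and each of the remaining $j-1$ events then contributes $\log(1+1/n)$. Since $C_T+j=m$, on every path

$$m\log2\le-K_n(1)\le m\log2+1.$$

So $e^{-K_n(1)}$ is bounded, $\mathbb Q_1$ is a probability measure, and $\Psi(\rho)=\frac12\rho\log2$ with $c_n=n^2$.

*Assumption 3.1.* Take $n$ large enough that $\ell<m$. Given $C_T=\ell$, the variable $S-T$ has a gamma distribution with rate $n$. Hence $\Lambda(\theta)=\infty$ for $\theta\le-1$.

For $\theta>-1$, write $\mathbb E(e^{-\theta nS})=A_1+A_2+A_3$. The three terms correspond to no pause, a pause without an event, and a pause ended by an event. The pause intensity $\eta=n/(2^j-1)$ tends to $0$ uniformly in $j>n/4$. A pause without an event therefore has conditional probability $e^{-\eta}=e^{o(1)}$, and it delays the Poisson process by one unit of time. By the second fact,

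$$A_1=(1+\theta)^{-m}\,\mathbb P(V_{(1+\theta)T}\ge\ell),\qquad A_2=e^{-\theta n+o(1)}(1+\theta)^{-m}\,\mathbb P(V_{(1+\theta)T}<\ell).$$

Let $\theta^-=\max(-\theta,0)$. Given a value $C_T<\ell$, the third case contributes

$$e^{-\theta nT}\Big(1+\frac\theta n\Big)^{-(j-1)}\int_0^1\eta\,e^{-(\eta+\theta n)u}\,du=2^{-j}\exp\big(-\theta nT+\theta^-n+o(n)\big),$$

uniformly in $j$. Moreover, $\mathbb E\big(2^{C_T}\mathbb 1(C_T<\ell)\big)=e^{nT}\,\mathbb P(V_{2T}<\ell)$, and this probability tends to $1$ because $2T<1/4$. Hence

$$A_3=2^{-m}\exp\big((1-\theta)nT+\theta^-n+o(n)\big).$$

By (6), each $n^{-1}\log A_i$ has a finite limit that is continuous in $\theta>-1$. So $\Lambda$ exists, equals the maximum of these three limits, and is finite near $0$. At $\theta=1$ the limits are

$$-\tfrac12\log2-I\big(\tfrac14,\tfrac15\big),\qquad-\tfrac12\log2-1,\qquad-\tfrac12\log2.$$

The third is strictly the largest. By continuity, $\Lambda(\theta)=(1-\theta)T-\frac12\log2$ in a neighborhood of $1$. Thus Assumption 3.1 holds with $\theta^*=1$.

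*Failure of optimality.* No pause occurs on $\xi_n$, so $1/Z_n(1)=2^me^{-nS}$ there. Consequently,

$$y_n=\mathbb P(V_T\ge m),\qquad\mathbb Q_1(\xi_n)=\mathbb P(V_{2T}\ge m).$$

By (6), these decay at the exponential rates $I(\frac12,\frac1{10})=0.4047\ldots$ and $I(\frac12,\frac15)=0.1581\ldots$, respectively. The Cauchy-Schwarz inequality gives $y_n^2\le\mathbb E_1(Y_n^2)\,\mathbb Q_1(\xi_n)$. Taking logarithms and dividing by $\log y_n<0$, we conclude that

$$\limsup_{n\to\infty}\frac{\log\mathbb E_1(Y_n^2)}{\log y_n}\le2-\frac{I(\frac12,\frac15)}{I(\frac12,\frac1{10})}<1.61.\qquad\square$$

## References

Bassamboo, Achal & Sachin Jain (2006), Efficient importance sampling for reduced form models in credit risk, *in* 'Proceedings of the 2006 Winter Simulation Conference', IEEE Press, pp. 741–748.

Brémaud, Pierre (1981), *Point Processes and Queues: Martingale Dynamics*, Springer-Verlag, New York.

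Comman, Henri (2018), 'Improvements of Plachky-Steinebach theorem', *Teoriya Veroyatnostei i ee Primeneniya* **63**(1), 145–166. arXiv:1706.06732.

Dembo, Amir & Ofer Zeitouni (1998), *Large Deviations Techniques and Applications*, Springer-Verlag, New York.

Djehiche, Boualem, Henrik Hult & Pierre Nyquist (2016), Importance sampling for a simple Markovian intensity model using subsolutions. arXiv:1610.06501.

Giesecke, Kay & Alexander Shkolnik (2010), Importance sampling for indicator Markov chains, *in* 'Proceedings of the 2010 Winter Simulation Conference', IEEE Press.

Giesecke, Kay & Alexander Shkolnik (2011), Importance sampling for event timing models. Working Paper, Stanford University, version of October 31, 2011.

Guyader, Arnaud & Hugo Touchette (2020), Efficient large deviation estimation based on importance sampling. arXiv:2003.05274.

Janson, Svante (1990), 'Poisson approximation for large deviations', *Random Structures & Algorithms* **1**(2), 221–229.

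Janson, Svante & Lutz Warnke (2016), 'The lower tail: Poisson approximation revisited', *Random Structures & Algorithms* **48**(2), 219–246. arXiv:1406.1248.

Plachky, Detlef & Josef Steinebach (1975), 'A theorem about probabilities of large deviations with an application to queuing theory', *Periodica Mathematica Hungarica* **6**, 343–345.

Sadowsky, John S. & James A. Bucklew (1990), 'On large deviations theory and asymptotically efficient Monte Carlo estimation', *IEEE Transactions on Information Theory* **36**(3), 579–588.

Spiliopoulos, Konstantinos (2014), Systemic risk and default clustering for large financial systems. arXiv:1402.5352.
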